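# A Sharp Bound on the Redundancy of Two-Stage Codes for Arbitrary Finite-Alphabet Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much can be lost by compressing a finite-length sequence in two stages, where a prefix codeword names a member of the source family and the sequence is then coded under that member. Lengths are real-valued and measured in nats. For any family of sources on a finite alphabet and any given sequence length, we show that if the average minimax redundancy is $R$, then the two-stage constraint adds at most $1+\ln(1+\sqrt{2R}+R)$. No smoothness, parametrization or shared randomness is needed. A matching construction shows that the largest possible penalty is $\ln R+1+o(1)$ as $R\to\infty$. For any family of memoryless sources on $k$ letters, we bound the penalty by $\frac12\ln k+O(1)$ at every length. Finally, for the family of all such sources, we show that the penalty equals $\frac12\ln k+O(1)$ once the length exceeds an absolute constant times $k$.

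## I. Introduction

A common way to compress a file with unknown statistics is to fit a model, write the model in a header, and encode the file with it. Such two-stage codes are also the original form of the minimum description length principle. They are wasteful, because the same file could have been encoded under many different headers. For short files and rich models, the size of this waste decides whether the design is acceptable.

Let $\mathcal A$ be a finite alphabet and fix a length $n$. Let $\mathcal P=\{\mu_\theta:\theta\in\Theta\}$ be any family of distributions on $\mathcal A^n$. Denote by $\mathcal X$ the set of sequences that have positive probability under some member. We ignore integer constraints and identify a *code* with a function $Q:\mathcal X\to(0,1]$ satisfying $\sum_xQ(x)\le1$. It assigns $x$ the length $\ln(1/Q(x))$. The average redundancy and the average minimax redundancy are

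$$R_n(Q,\theta)=\mathbf E_\theta\ln\frac{\mu_\theta(X^n)}{Q(X^n)},\qquad \bar R_n=\inf_Q\sup_\theta R_n(Q,\theta).$$

Beirami and Fekri [1] considered smooth $d$-parameter families and headers of fixed length. They stated that the two-stage constraint raises $\bar R_n$ by $g(d)+O(1/n)$, where

$$g(d)=\ln\Gamma\Big(\frac d2+1\Big)-\frac d2\ln\frac d{2e}=\frac12\ln(\pi d)+o(1)\quad(d\to\infty).\tag{1}$$

They concluded that the constraint is negligible for complex families. However, their statement is asymptotic in $n$ for fixed $d$, while the conclusion matters most when $n$ is comparable to $d$. It also leaves out irregular and nonparametric families.

In this paper, we allow the header to be a variable-length prefix codeword and prove that conclusion for every family and every length.

- Every code $Q$ is matched by one deterministic two-stage code, for all sources simultaneously, up to a term logarithmic in $R_n(Q,\theta)$.
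- The resulting bound on the minimax penalty is sharp for large redundancy, including its additive constant.
- For the family of all memoryless sources, the growth rate in (1) is correct up to an absolute additive constant, from lengths linear in the alphabet size onward.

Section II reviews earlier work and states the problem. Section III presents the results, and Section IV discusses their consequences and limits. The proofs are in the appendices, and they do not use the statements of [1].

## II. Background Review and Problem Statement

A *two-stage code* [3], [4] is given by a finite list $\phi_1,\dots,\phi_M\in\Theta$ and weights $w_j>0$ with $\sum_jw_j\le1$. The first stage spends $\ln(1/w_j)$ nats on the index $j$, and the second spends $\ln(1/\mu_{\phi_j}(x))$ nats on the sequence. The encoder picks the best index, so the code is

$$q(x)=\max_j w_j\,\mu_{\phi_j}(x).\tag{2}$$

We require $q>0$ on $\mathcal X$. The codes of [1] are those with equal weights. Let $\bar R_n^{2p}$ be the infimum of $\sup_\theta R_n(q,\theta)$ over two-stage codes, and define the *two-stage penalty*

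$$\Delta_n=\bar R_n^{2p}-\bar R_n\ge0.$$

Replacing $\mathcal P$ by its closure changes neither minimax quantity. Indeed, redundancy is continuous in the source, and every limit of sources is dominated by some source up to a factor arbitrarily close to one. We therefore assume that $\mathcal P$ is closed.

For a prior $\nu$ on $\Theta$, let $Q_\nu=\int\mu_\theta\,d\nu(\theta)$. We use the redundancy-capacity theorem [2].

**Fact 1.** *Every prior satisfies $\mathbf E_\nu R_n(Q_\nu,\theta)\le\bar R_n$. There is a unique code attaining $\bar R_n$. It equals $Q_{\nu^*}$ for a finitely supported prior $\nu^*$, and $R_n(Q_{\nu^*},\theta)=\bar R_n$ on the support of $\nu^*$.*

Most work on two-stage codes quantizes a regular parameter space [1], [3], [4], [7]. Wallace and Boulton [5] introduced the *strict minimum message length* code, which is the two-stage code of least expected length under a given mixture. The approximate analysis of Wallace and Freeman [6] gives the growth rate in (1) for regular families. The general bounds of Barron and Cover [3] compare each source with a single nearby member of the list. Section IV-C shows that this comparison can be arbitrarily weak.

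For arbitrary families, the closest result is due to Ryabko [8]. He showed that any predictor is matched by a discrete Bayes mixture, for all sources and all lengths at once, up to an additive $O(\ln n)$. His proof greedily covers level sets of the likelihood ratio and bounds the mixture by single terms, so it can be read as a two-stage construction. For a parametric family, however, $O(\ln n)$ is the order of the entire redundancy.

A second related line is channel simulation [9]–[11], where a shared random codebook describes a draw from the posterior with logarithmic overhead. This controls averages over a prior or over the codebook. It does not provide one list that works for every source.

Our problem is to find how large $\Delta_n$ can be at finite length, first for arbitrary families and then for memoryless ones.

## III. Main Results on the Two-Stage Penalty

Let $V_n(Q,\theta)$ denote the variance of $\ln(\mu_\theta(X^n)/Q(X^n))$ under $\mu_\theta$. The strict minimum message length code is defined by a single average. Our main result shows that it is nevertheless good for each source separately.

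**Theorem 1.** *Let $\mathcal P$ be any closed family on $\mathcal A^n$, and let $Q$ be any positive probability distribution on $\mathcal X$. There is a two-stage code $q$ minimizing $\sum_xQ(x)\ln(1/q(x))$. For every $\theta\in\Theta$, with $D=R_n(Q,\theta)$, it satisfies*

$$R_n(q,\theta)\le D+1+\ln\big(1+\sqrt{2D}+D\big),\tag{3}$$

$$R_n(q,\theta)\le D+\tfrac12\ln\big(2\pi e\,(V_n(Q,\theta)+1)\big).\tag{4}$$

Any code can be normalized without increasing its lengths, so Theorem 1 covers all codes. Taking $Q$ to be the minimax code gives the upper bound in the next theorem.

**Theorem 2.** *For $C>0$, let $\Delta^*(C)$ be the supremum of $\Delta_n$ over all finite alphabets, lengths and families with $\bar R_n\le C$. Then*

$$1+\ln C\le\Delta^*(C)\le1+\ln\big(1+\sqrt{2C}+C\big).\tag{5}$$

*In particular, $\Delta^*(C)=\ln C+1+O(C^{-1/2})$ as $C\to\infty$.*

Next, we consider memoryless sources. Let $\Theta$ be any closed set of distributions $\theta=(\theta_a)$ on $k$ letters, and let $\mu_\theta=\theta^{\otimes n}$. Define the effective dimension

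$$d_n=n\,\inf_{\hat\theta}\,\sup_{\theta\in\Theta}\mathbf E_\theta\sum_a\frac{(\theta_a-\hat\theta_a)^2}{\hat\theta_a},\tag{6}$$

where $\hat\theta$ ranges over estimators that map $X^{n-1}$ to a positive distribution.

**Theorem 3.** *For every family of memoryless sources on $k$ letters and every $n\ge1$, we have $d_n\le k-1$ and*

$$\Delta_n\le\tfrac12\ln\big(2\pi e\,(2d_n+1)\big).\tag{7}$$

Finally, we give a converse for the full memoryless family. Like the converses in [1] and [13], it holds for most sources under a suitable prior.

**Theorem 4.** *There is an absolute constant $A$ with the following property. For the family of all memoryless sources on $k\ge2$ letters and every $n\ge Ak$, there is a prior $\nu$ such that every two-stage code $q$ satisfies*

$$\nu\Big\{\theta:\ R_n(q,\theta)\le\bar R_n+\tfrac12\ln k-t\Big\}\le Ae^{-t/4}\qquad(t\ge0).\tag{8}$$

*Consequently, for this family and all $n\ge Ak$,*

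$$\tfrac12\ln k-4\ln A\le\Delta_n\le\tfrac12\ln\big(2\pi e\,(2k-1)\big).\tag{9}$$

## IV. Elaboration on the Results

### A. Families with Large Redundancy

By Theorem 2, $\bar R_n^{2p}/\bar R_n\to1$ along any sequence of families with $\bar R_n\to\infty$. If $\bar R_n=O(\ln n)$, the penalty is at most $\ln\ln n+O(1)$, however singular the family is. If $\bar R_n=O(n^\alpha)$, it is at most $\alpha\ln n+O(1)$.

The main example in [1] is a first-order Markov source over bytes with $n=256$ kB. There are only about four symbols per parameter, so an expansion for fixed $d$ gives no guarantee. Theorem 2 and the trivial bound $\bar R_n\le n\ln256$ show that the penalty is below 22 bits. The same figure holds for every family of sources on files of this size.

### B. Memoryless Sources at Finite Length

With $d=k-1$, the upper bound in (9) exceeds $g(d)$ by $\frac12\ln(4e)+o(1)\approx1.19$ nats. For memoryless bytes it is below 6.55 bits, at every length and under any constraint on the letter probabilities. For comparison, $g(255)$ is about 4.82 bits.

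The converse requires more than a local Gaussian approximation. For $n\le k^3$, our proof estimates $\bar R_n$ only to within $O(k)$. It obtains the penalty to within $O(1)$ by using the symmetry of the minimax code, without computing that code.

### C. The Role of the Assumptions

*The header must have variable length.* The family in Appendix B has $\bar R_n\le C$ for every value of its size parameter $N$, but every list for it has at least $N$ members. Equal weights then give redundancy at least $\ln N$. Thus the upper bound in (5) has no analogue for fixed-length headers. Our lower bounds apply to both kinds of header.

*The index must depend on the data.* In the same family, distinct sources are at infinite divergence. A bound that compares each source with one member of the list therefore needs all $N!$ sources in the list.

*The redundancy must be an average.* Let $\mathcal X$ be the binary strings of length $2m$ with $m$ ones, and let $\mu_i$ be uniform on those with $x_i=1$. The uniform code is within $\ln2$ of the best source on every string. Given a two-stage code, choose a string that vanishes at the coordinates named by its $m$ heaviest entries. On this string the code loses at least $\ln(m+1)$.

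We do not determine the constant term in (9), or the exact coefficient of $\ln d$ for Markov sources. We also make no claim that the code of Theorem 1 can be computed efficiently.

## Appendix A: Proof of Theorem 1

A list never needs more than $|\mathcal X|$ entries. If zero weights are allowed, the lists of this size form a compact set. The objective is lower semicontinuous on this set and finite somewhere, so a minimizer $q$ exists.

Fix $\theta$ and a nonempty set $S$ on which $\mu_\theta>0$. Add $\theta$ to the list with weight $w=Q(S)$, and divide all weights by $1+w$. The new code $q'$ satisfies $q'\ge w\mu_\theta/(1+w)$ on $S$ and $q'\ge q/(1+w)$ elsewhere. By optimality,

$$0\le\sum_xQ(x)\ln\frac{q(x)}{q'(x)}\le\ln(1+w)+\sum_{x\in S}Q(x)\ln\frac{q(x)}{w\mu_\theta(x)}.$$

Since $\ln(1+w)\le w$, we obtain

$$\sum_{x\in S}Q(x)\ln\frac{\mu_\theta(x)}{q(x)}\le Q(S)\big(1-\ln Q(S)\big).\tag{10}$$

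For $y>0$, let $S_y=\{x:\mu_\theta(x)\ge yQ(x)\}$ and $\omega(y)=Q(S_y)$. Then

$$\mu_\theta(x)=\int_0^\infty Q(x)\,\mathbf 1\{x\in S_y\}\,dy.$$

In particular, $\omega$ is a probability density bounded by one. It is the density of $Y=U\mu_\theta(X^n)/Q(X^n)$, where $X^n\sim\mu_\theta$ and $U$ is an independent uniform variable on $(0,1)$. Integrating (10) over the sets $S_y$ gives

$$R_n(q,\theta)\le1-\int_0^\infty\omega(y)\ln\omega(y)\,dy=1+h(Y),\tag{11}$$

where $h$ is differential entropy. The quantity $h(Y)$ is the channel simulation divergence of Goc and Flamich [10], which goes back to Li and El Gamal [9].

The variable $\ln Y$ has mean $D-1$ and variance $V_n(Q,\theta)+1$. Hence $1+h(Y)=D+h(\ln Y)$, as observed in [11, Lemma IV.1]. The Gaussian maximum entropy bound now gives (4).

To prove (3), take $0<b<1$. The function $f(y)=\min\{1,(y/b)^{-1/(1-b)}\}$ is a probability density on $(0,\infty)$, so $h(Y)\le-\mathbf E\ln f(Y)$. Writing $\ln_+=\max\{\ln,0\}$, we get

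$$(1-b)h(Y)\le\mathbf E\ln_+\frac Yb=D-1-\ln b+\mathbf E\ln_+\frac bY\le D-1-\ln b+b.$$

The last step uses $\omega\le1$ and $\int_0^b\ln(b/y)\,dy=b$. With $R=R_n(q,\theta)$, (11) yields $(1-b)R\le D-\ln b$.

If $R\le1$, then (3) is trivial. Otherwise choose $b=1/R$ to obtain

$$R-1-\ln R\le D.\tag{12}$$

Let $R_0=1+\sqrt{2D}+D$. Since $R_0\le e^{\sqrt{2D}}$, we have $R_0-1-\ln R_0\ge D$. The left side of (12) increases for $R\ge1$, so $R\le R_0$. Using this inside the logarithm in (12) proves (3). ∎

## Appendix B: Proof of Theorem 2

The upper bound is (3) applied to the minimax code.

For the lower bound, let $J$ take values in $\{1,\dots,N\}$ with probabilities $p_j>0$. A source is indexed by $\theta=(\theta_1,\dots,\theta_N)$ with $\theta_j\in\{1,\dots,j\}$, and it emits the pair $(J,\theta_J)$. The pairs may be regarded as single letters or as binary strings of a common length. The code $Q(j,y)=p_j/j$ shows that $\bar R_n\le\mathbf E\ln J$.

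Now take any two-stage code. It has at least $N$ entries, since it must cover every pair $(N,y)$. Order the entries so that $w_1\ge w_2\ge\cdots$. For each $j$, choose $\theta_j$ to differ from the $j$th coordinates of the first $j-1$ entries. Then $q(j,\theta_j)\le w_jp_j$, so this source satisfies

$$R_n(q,\theta)\ge\sum_jp_j\ln\frac1{w_j}\ge H(J).$$

Therefore $\Delta_n\ge H(J)-\mathbf E\ln J$.

This difference is familiar from the work of Wyner [12], and we make it large with a zeta distribution. Choose $s>1$ so that the law $j^{-s}/\zeta(s)$ on the positive integers has logarithmic mean $C$. This is possible because that mean decreases continuously from $\infty$ to $0$. Let $J$ have this law conditioned on $J\le N$. Then $\mathbf E\ln J\le C$, and as $N\to\infty$,

$$H(J)-\mathbf E\ln J\to(s-1)C+\ln\zeta(s)\ge(s-1)C-\ln(s-1)\ge1+\ln C.\qquad∎$$

## Appendix C: Proof of Theorem 3

The bound $d_n\le k-1$ is standard [14]. Let $N_a$ count the letter $a$ in $X^{n-1}$, and take $\hat\theta_a=(N_a+1)/(n-1+k)$. Since $\theta_a\mathbf E(N_a+1)^{-1}\le1/n$, the risk in (6) is

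$$\sum_a\theta_a^2\,\mathbf E\hat\theta_a^{-1}-1\le\frac{k-1}n.$$

The next lemma bounds the variance in (4) on average, for every prior.

**Lemma 1.** *Every finitely supported prior $\nu$ on a memoryless family satisfies $\mathbf E_\nu V_n(Q_\nu,\theta)\le2d_n$.*

*Proof.* Let $Z$ be a function of independent variables $X_1,\dots,X_n$, and let $Z_i$ be any function that does not depend on $X_i$. The Efron–Stein inequality [15] states that $\operatorname{Var}Z\le\sum_i\mathbf E(Z-Z_i)^2$.

Apply it to $Z=\ln(\mu_\theta/Q_\nu)$, with $Z_i$ the same log ratio for the sample without $X_i$. By exchangeability,

$$\mathbf E_\nu V_n(Q_\nu,\theta)\le n\sum_a\mathbf E\Big[\theta_a\ln^2\frac{\theta_a}{m_a}\Big],\qquad m_a=\mathbf E[\theta_a\mid X^{n-1}].\tag{13}$$

Here $\theta\sim\nu$, and terms with $\theta_a=0$ vanish.

Let $T\ge0$ be a random variable with mean $m>0$. The inequality $\ln^2z\le4(z^{1/2}+z^{-1/2}-2)$ and Cauchy–Schwarz give

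$$\mathbf E\Big[T\ln^2\frac Tm\Big]\le4\Big(\frac{\mathbf ET^{3/2}}{\sqrt m}+\sqrt m\,\mathbf E\sqrt T-2m\Big)\le4\big(\sqrt{\mathbf ET^2}-m\big).$$

For every $b>0$, the last expression is at most $2\mathbf E(T-b)^2/b$, because $\mathbf ET^2/b+b\ge2\sqrt{\mathbf ET^2}$. Use this in (13), conditionally on $X^{n-1}$, with $T=\theta_a$ and $b=\hat\theta_a$. Taking the infimum over $\hat\theta$ proves the lemma. ∎

We now pass from averages to the worst source. For a probability distribution $Q$ on $\mathcal X$, let $\Psi(Q,\theta)$ be the right side of (4). Set it to $+\infty$ if $Q$ vanishes somewhere on the support of $\mu_\theta$. Then $\Psi(\cdot,\theta)$ is continuous with values in $[0,\infty]$. Put

$$B=\bar R_n+\tfrac12\ln\big(2\pi e\,(2d_n+1)\big).$$

Fact 1, Lemma 1 and Jensen's inequality give $\mathbf E_\nu\Psi(Q_\nu,\theta)\le B$ for every finitely supported $\nu$.

Fix a finite set $F\subseteq\Theta$. For $\theta\in F$, let $K_\theta$ be the closed set of priors on $F$ with $\Psi(Q_\nu,\theta)\le B$. Every prior belongs to $K_\theta$ for some $\theta$ in its support. The Knaster–Kuratowski–Mazurkiewicz lemma [16] states that closed sets with this property have a common point.

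Hence the compact sets $\{Q:\Psi(Q,\theta)\le B\}$, $\theta\in\Theta$, have the finite intersection property, and some $Q$ belongs to all of them. This $Q$ is positive on $\mathcal X$. Applying (4) to it gives $\bar R_n^{2p}\le B$. ∎

## Appendix D: Proof of Theorem 4

Inequality (9) follows from Theorem 3 and from (8) with $t>4\ln A$, so we prove (8).

Throughout, $c$ denotes a positive absolute constant that may change between occurrences, and all $O(\cdot)$ constants are absolute. Let $N_a$ count the letter $a$ in $X^n$, and put $\lambda_a=n\theta_a$. We use two published results.

- For a random variable $\xi$, let $\kappa(\xi)=\sup_t\mathbf P[t\le\xi\le t+1]$. For independent $\xi_i$, the Kolmogorov–Rogozin inequality [17] states that
$$\kappa\Big(\sum_i\xi_i\Big)\le c\Big(\sum_i(1-\kappa(\xi_i))\Big)^{-1/2}.\tag{14}$$
- Multinomial counts are negatively associated [18]. Thus two functions of disjoint sets of counts, both nondecreasing or both nonincreasing, have nonpositive covariance.

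### A. Reduction to Anti-Concentration

**Lemma 2.** *Let $\nu$ be a prior with positive mixture $Q=Q_\nu$, and write $Z_\theta=\ln(\mu_\theta/Q)$. Suppose that a set $\mathcal T$ of sequences and a number $\delta=O(k^{-1/2})$ satisfy:*

- *(P1) $Q(\mathcal T^c)\le\delta$;*
- *(P2) $\mu_\theta(\mathcal T\cap\{t\le Z_\theta<t+1\})\le\delta$ for all $\theta\in\Theta$ and all real $t$;*
- *(P3) $\mathbf E_\nu\exp(\bar R_n-R_n(Q,\theta))=O(1)$.*

*Then (8) holds.*

*Proof.* Summing (P2) over unit intervals gives

$$Q(\mathcal T\cap\{Z_\theta\ge t\})\le\sum_{i\ge0}e^{-t-i}\delta\le2\delta e^{-t}.$$

A union bound over the entries in (2) yields $Q(\mathcal T\cap\{q\ge yQ\})\le2\delta/y$. Therefore

$$\sum_{x\in\mathcal T}\sqrt{q(x)Q(x)}\le\int_0^\infty\min\{1,2\delta/y^2\}\,dy=2\sqrt{2\delta}.$$

By Cauchy–Schwarz and (P1), the same sum over $\mathcal T^c$ is at most $\sqrt\delta$. Jensen's inequality under each source now gives

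$$\mathbf E_\nu\,e^{(R_n(Q,\theta)-R_n(q,\theta))/2}\le\sum_x\sqrt{q(x)Q(x)}\le4\sqrt\delta.$$

Combining this with (P3) by Cauchy–Schwarz, we get $\mathbf E_\nu\,e^{(\bar R_n-R_n(q,\theta))/4}=O(k^{-1/8})$. Markov's inequality proves (8). ∎

For bounded $k$, the hypotheses hold with $\nu=\nu^*$ and $\delta=1$. We may therefore assume that $k$ exceeds any required absolute constant.

### B. Estimates for Jeffreys' Mixture

The mixture under Jeffreys' prior is

$$Q_{\mathrm J}(x)=\frac{\Gamma(k/2)}{\Gamma(n+k/2)}\prod_a\frac{\Gamma(N_a+1/2)}{\sqrt\pi}.$$

The following estimates are in the spirit of Xie and Barron [19], with the dependence on $k$ made explicit. Let $W=\sum_a(N_a+1)^{-1}$.

**Lemma 3.** *There are an absolute constant $c_1\ge1$ and numbers $B_{n,k}$ such that:*

- *(a) $|R_n(Q_{\mathrm J},\theta)-B_{n,k}|\le c_1\mathbf E_\theta W$ for every $\theta$;*
- *(b) $\bar R_n\ge\frac k2\ln\frac nk-\frac12\ln n-O(k)$;*
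- *(c) $\mathbf E_{Q_{\mathrm J}}e^{c_1W}=O(1)$ when $n\ge k^3$.*

*Proof.* For integers $N\ge0$, Stirling's formula gives

$$\ln\Gamma(N+\tfrac12)=N\ln N-N+\tfrac12\ln(2\pi)+O\big((N+1)^{-1}\big).\tag{15}$$

We also have

$$\mathbf E_\theta\Big[N_a\ln\frac{N_a}{\lambda_a}\Big]=\frac{1-\theta_a}2+O\Big(\frac1{1+\lambda_a}\Big).$$

For $\lambda_a\le1$, this holds because the left side lies in $[0,1]$. For $\lambda_a>1$, substitute $z=N_a/\lambda_a$ in

$$z\ln z=(z-1)+\tfrac12(z-1)^2-\tfrac16(z-1)^3+O((z-1)^4),$$

which is uniform over $z\ge0$. The third and fourth central moments of $N_a$ are $O(\lambda_a)$ and $O(\lambda_a^2)$, which gives the stated error.

Jensen's inequality gives $(1+\lambda_a)^{-1}\le\mathbf E_\theta(N_a+1)^{-1}$. Summing over $a$ proves (a), with

$$B_{n,k}=\ln\frac{\Gamma(n+k/2)}{\Gamma(k/2)}-n\ln n+n-\frac k2\ln2-\frac{k-1}2.$$

Fact 1 and (a) give $\bar R_n\ge B_{n,k}-c_1k$. Part (b) follows from Stirling's formula, $\Gamma(n+k/2)\ge\Gamma(n)n^{k/2}$ and $\Gamma(k/2)\le k^{k/2}$.

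For (c), let

$$b_i(m)=\frac{\Gamma(m+i/2)}{\Gamma(i/2)\,m!}$$

be the coefficient of $z^m$ in $(1-z)^{-i/2}$. It is nondecreasing in $m$ for $i\ge2$. The bounds $\sqrt{y-1/2}\le\Gamma(y+1/2)/\Gamma(y)\le\sqrt y$ show that $b_i(n)/b_{i+1}(n)\le\sqrt{k/n}$ for $1\le i<k$. Hence, for a set $S$ of $j\le k-2$ letters,

$$Q_{\mathrm J}\{N_a=m_a\ \forall a\in S\}=\frac{b_{k-j}(n-\sum_{a\in S}m_a)}{b_k(n)}\prod_{a\in S}b_1(m_a)\le\Big(\frac kn\Big)^{j/2}\prod_{a\in S}b_1(m_a).$$

Since $\sum_mb_1(m)/(m+1)=\int_0^1(1-z)^{-1/2}dz=2$, it follows that

$$\mathbf E_{Q_{\mathrm J}}\prod_{a\in S}(N_a+1)^{-1}\le\big(2\sqrt{k/n}\big)^j.$$

In the product $e^{c_1W}$, bound two factors by $e^{c_1}$ and each of the others by $1+e^{c_1}/(N_a+1)$. Expanding gives

$$\mathbf E_{Q_{\mathrm J}}e^{c_1W}\le e^{2c_1}\big(1+2e^{c_1}\sqrt{k/n}\big)^k,$$

which is $O(1)$ for $n\ge k^3$. ∎

### C. Long Sequences: $n\ge k^3$

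Take Jeffreys' prior and $\mathcal T=\{W\le\ln k\}$. Lemma 3(c) and Markov's inequality give (P1).

By Lemma 3(a) and (c), the probability distribution proportional to $Q_{\mathrm J}e^{c_1W}$ has redundancy at most $B_{n,k}+O(1)$ for every source. Hence

$$\bar R_n-R_n(Q_{\mathrm J},\theta)\le c_1\mathbf E_\theta W+O(1).$$

Jensen's inequality and Lemma 3(c) give (P3).

For (P2), let $N$ be binomial with parameters $M$ and $\beta$, and define

$$\xi=N\ln\beta+(M-N)\ln(1-\beta)-\ln\Gamma(N+\tfrac12)-\ln\Gamma(M-N+\tfrac12).$$

Suppose $M\beta(1-\beta)\to\infty$. By (15), Taylor expansion and the central limit theorem, $\xi$ minus a deterministic term converges in law to $-\chi_1^2/2$. This limit has a continuous distribution, and $\kappa(\chi_1^2/2)=\mathbf P[\chi_1^2\le2]<0.85$. Thus there is an absolute $L\ge4$ such that $\kappa(\xi)\le0.9$ whenever $M\beta(1-\beta)\ge L/4$.

Fix $\theta$. If at least $k/2$ letters have $\lambda_a\le L$, then $\mathbf E_\theta W\ge k/(2L+2)$. Negative association gives $\operatorname{Var}_\theta W\le k$. Hence $\mu_\theta(\mathcal T)=O(1/k)$ by Chebyshev's inequality.

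Otherwise, form $\lfloor k/4\rfloor$ disjoint pairs $(a,b)$ with $\lambda_a,\lambda_b>L$. Each pair satisfies

$$N_a+N_b\ge\tfrac12(\lambda_a+\lambda_b)\tag{16}$$

with probability at least $1-2/L\ge1/2$. By negative association and Chebyshev's inequality, at least $k/16$ pairs satisfy (16), except with probability $O(1/k)$.

Condition on all pair sums and on the unpaired counts. Then $Z_\theta$ is a constant plus a sum of independent variables of the form $\xi$, with $M=N_a+N_b$ and $\beta=\lambda_a/(\lambda_a+\lambda_b)$. Under (16),

$$M\beta(1-\beta)\ge\frac{\lambda_a\lambda_b}{2(\lambda_a+\lambda_b)}\ge\frac L4.$$

Now (14) proves (P2).

### D. Short Sequences: $Ak\le n\le k^3$

Take $\nu=\nu^*$ and $Q=Q_{\nu^*}$, so that (P3) holds by Fact 1. The code $Q$ is a mixture of memoryless sources, and by uniqueness it is invariant under permutations of the alphabet. Hence $Q(x)$ depends only on the multiset of counts. The idea is that exchanging two counts changes $\mu_\theta(x)$ and leaves $Q(x)$ fixed.

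Let $K\ge2$ be an absolute constant to be chosen, and take $A\ge K^2$. Put $s=\sqrt{n/k}$, so that $K\le s\le k$, and write $u_a=\sqrt{\lambda_a}$.

Call a pair $(a,b)$ *linked* if $u_a\ge1$ and $1\le u_b-u_a\le K$. Call $\theta$ *coarse* if every collection of disjoint linked pairs has fewer than $k/8$ members. Let $\mathcal T^c$ consist of the sequences for which

$$\sum_a\big(\sqrt{N_a}-u_a\big)^2\le4k\quad\text{for some coarse }\theta.\tag{17}$$

**Proof of (P1).** In this part, constants do not depend on $K$. We first count the vectors $(\lfloor u_a\rfloor)_a$ that arise from coarse sources.

Remove the letters in a maximal collection of disjoint linked pairs. Also remove the letters with $u_a>2s$, of which there are fewer than $k/4$ because $\sum_au_a^2=ks^2$. More than $k/2$ letters remain.

Among the remaining values $u_a\ge1$, those in any interval of length $K$ differ by less than one. They therefore have at most two integer parts. Since $[1,2s]$ is covered by at most $3s/K$ such intervals, all remaining integer parts lie in a set

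$$G\subseteq\{0,\dots,\lfloor2s\rfloor\},\qquad|G|\le1+6s/K\le7s/K.$$

There are at most $2^{2k+1}$ choices of $G$, and at most $2^k$ choices of $\lceil k/2\rceil$ letters whose integer parts lie in $G$. The other $j=\lfloor k/2\rfloor$ integer parts sum to at most $ks$, which leaves at most $\binom{\lfloor ks\rfloor+j}{j}\le(4es)^j$ possibilities. The number of vectors is thus at most

$$2^{3k+1}(7s/K)^{\lceil k/2\rceil}(4es)^{\lfloor k/2\rfloor}\le\big(cs/\sqrt K\big)^k.$$

Under (17), the vector $(\lfloor\sqrt{N_a}\rfloor)_a$ is within $\ell_1$ distance $3k$ of one of these. An $\ell_1$ ball of this radius around an integer point has at most $2^k\binom{4k}k\le32^k$ integer points. Hence $(\lfloor\sqrt{N_a}\rfloor)_a$ takes at most $(cs/\sqrt K)^k$ values on $\mathcal T^c$.

Let $\hat\mu(x)=\max_\theta\mu_\theta(x)$. Its sum over the sequences with given counts is

$$\frac{n!}{n^n}\prod_a\frac{N_a^{N_a}}{N_a!}\le e\sqrt n\prod_a(N_a+1)^{-1/2}.$$

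For each integer $m\ge0$, we have $\sum_{N:\lfloor\sqrt N\rfloor=m}(N+1)^{-1/2}\le2$. Since $n\le k^3$, it follows that

$$\sum_{x\in\mathcal T^c}\hat\mu(x)\le\big(cs/\sqrt K\big)^k.\tag{18}$$

Let $\mathcal B=\{x:Q(x)>e^{k-\bar R_n}\hat\mu(x)\}$. On $\mathcal B$ we have $Z_\theta<\bar R_n-k$ for every $\theta$. On the support of $\nu^*$ we have $\mathbf E_\theta Z_\theta=\bar R_n$. Chebyshev's inequality and Lemma 1 therefore give

$$Q(\mathcal B)\le k^{-2}\,\mathbf E_{\nu^*}V_n(Q,\theta)\le2/k.$$

Lemma 3(b) gives $\bar R_n\ge k\ln s-O(k)$. Together with (18), this yields

$$Q(\mathcal T^c)\le Q(\mathcal B)+e^{k-\bar R_n}\sum_{x\in\mathcal T^c}\hat\mu(x)\le\frac2k+\big(c/\sqrt K\big)^k.$$

Fix $K$ so that the last term is at most $2^{-k}$. This proves (P1).

**Proof of (P2).** The counts have the law of independent Poisson variables with means $\lambda_a$, conditioned on their sum being $n$. The conditioning event has probability at least $1/(e\sqrt n)$, and $n\le k^3$. Hence a Poisson event of probability at most $e^{-ck}$ has probability $O(1/k)$ under $\mu_\theta$.

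Suppose first that $\theta$ is coarse. In the Poisson model, Chernoff's bound gives $\mathbf P[|\sqrt{N_a}-u_a|\ge y]\le2e^{-y^2}$, so

$$\mathbf E\,e^{(\sqrt{N_a}-u_a)^2/2}\le3.$$

The sum in (17) thus exceeds $4k$ with probability at most $(3e^{-2})^k$. It follows that $\mu_\theta(\mathcal T)=O(1/k)$.

Suppose now that $\theta$ is not coarse, and fix at least $k/8$ disjoint linked pairs. Put $K_1=10K^2(K+2)$, and call such a pair *active* if

$$1<|N_b-N_a|\,\ln(\theta_b/\theta_a)\le K_1.$$

In the Poisson model, $N_b-N_a$ has mean $m=u_b^2-u_a^2$ and standard deviation at most $u_a+u_b\le m$. By Cantelli's inequality, it lies in $(m/2,5m)$ with probability at least $\frac15-\frac1{17}>\frac18$. For a linked pair,

$$2u_a\le m\le K(K+2)u_a,\qquad\frac1{u_a}<\ln\frac{\theta_b}{\theta_a}\le\frac{2K}{u_a}.$$

So each pair is active with probability at least $1/8$, independently of the others. By Chernoff's bound and the transfer above, at least $k/128$ pairs are active, except with $\mu_\theta$-probability $O(1/k)$.

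Condition on the unordered counts $\{N_a,N_b\}$ of every fixed pair, and on the unpaired counts. This determines $Q(X^n)$ and the set of active pairs. The multinomial law is proportional to $\prod_a\theta_a^{N_a}/N_a!$, so the orders within the pairs are conditionally independent. Therefore

$$Z_\theta=\sum_aN_a\ln\theta_a-\ln Q(X^n)$$

is a constant plus a sum of independent terms, one for each pair. An active pair contributes two possible values that differ by more than one, and each has probability at least $1/(1+e^{K_1})$. Inequality (14) proves (P2).

Lemma 2 now applies in both ranges of $n$. Taking $A$ large enough completes the proof. ∎

## References

[1] A. Beirami and F. Fekri, "Results on the redundancy of universal compression for finite-length sequences," in *Proc. IEEE ISIT*, 2011; arXiv:1110.5710.

[2] I. Csiszár and P. C. Shields, *Information Theory and Statistics: A Tutorial*. Now Publishers, 2004.

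[3] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[4] P. D. Grünwald, *The Minimum Description Length Principle*. MIT Press, 2007.

[5] C. S. Wallace and D. M. Boulton, "An invariant Bayes method for point estimation," *Classification Soc. Bull.*, vol. 3, 1975.

[6] C. S. Wallace and P. R. Freeman, "Estimation and inference by compact coding," *J. Roy. Statist. Soc. B*, vol. 49, 1987.

[7] K. Miyamoto, A. R. Barron, and J. Takeuchi, "Improved MDL estimators using fiber bundle of local exponential families for non-exponential families," arXiv:2311.03852, 2023.

[8] D. Ryabko, "On asymptotic and finite-time optimality of Bayesian predictors," *J. Mach. Learn. Res.*, vol. 20, 2019. See also "Universality of Bayesian mixture predictors," arXiv:1610.08249.

[9] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

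[10] D. Goc and G. Flamich, "On channel simulation with causal rejection samplers," in *Proc. IEEE ISIT*, 2024; arXiv:2401.16579.

[11] G. Flamich, S. M. Sriramu, and A. B. Wagner, "The redundancy of non-singular channel simulation," arXiv:2501.14053, 2025.

[12] A. D. Wyner, "An upper bound on the entropy series," *Inf. Control*, vol. 20, 1972.

[13] N. Merhav and M. Feder, "A strong version of the redundancy-capacity theorem of universal coding," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[14] S. Kamath, A. Orlitsky, D. Pichapati, and A. T. Suresh, "On learning distributions from their samples," in *Proc. COLT*, 2015.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[16] B. Knaster, C. Kuratowski, and S. Mazurkiewicz, "Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe," *Fund. Math.*, vol. 14, 1929.

[17] B. A. Rogozin, "An estimate for concentration functions," *Theory Probab. Appl.*, vol. 6, 1961.

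[18] K. Joag-Dev and F. Proschan, "Negative association of random variables, with applications," *Ann. Statist.*, vol. 11, 1983.

[19] Q. Xie and A. R. Barron, "Minimax redundancy for the class of memoryless sources," *IEEE Trans. Inf. Theory*, vol. 43, 1997.
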